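\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eT}{\mathbf e^{\top}}

\begin{document}

\begin{frontmatter}
\title{Distributed synaptic delays approximate arbitrary slow dynamics in the mean-field model of Izhikevich neurons above a sharp gain threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which macroscopic dynamics synaptic delays can induce in the mean-field model of one population of Izhikevich neurons, when all parameters are fixed and only the probability distribution of the delays is free. We consider an asynchronous state that is linearly stable for at least one distribution with bounded support. An explicit quartic polynomial tests whether the gain of the synaptic loop at this state exceeds one. If the gain is below one at all frequencies, the state attracts a fixed neighbourhood for every delay distribution. If the gain exceeds one at some frequency, then every smooth flow on a torus of any dimension occurs on an attracting invariant manifold arbitrarily close to the state, up to an arbitrarily small $C^1$ error, a slowing of time and additional rotating phases. In particular, delays alone produce chaotic attractors and any number of coexisting attractors. The same conclusion holds near any linearly stable collective oscillation with bounded delays whose period depends to first order on the delay distribution. There it suffices to change the delays of an arbitrarily small fraction of the synapses, and the prescribed flow governs the amplitudes of slow modulations of the population rhythm. The construction uses long delays, and the modulations are weak.
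\end{abstract}

\begin{keyword}
Izhikevich neuron \sep Mean field \sep Distributed delay \sep Realization of vector fields \sep Collective chaos \sep Cross-frequency coupling
\end{keyword}
\end{frontmatter}

\section{INTRODUCTION}

The rhythms of a large neural network depend on its neurons, on its synapses and on the time that spikes take to reach their targets. The Ott-Antonsen theory \cite{OA} and the Lorentzian ansatz \cite{MPR} allow these influences to be separated, because they reduce a network of quadratic integrate-and-fire (QIF) neurons to a few equations for population averages. Chen and Campbell extended this approach to Izhikevich neurons, which have spike frequency adaptation \cite{CC22}, and then to an arbitrary distribution of synaptic delays \cite{CC23}.

What the delays can do in such models is known mainly from computation. Collective oscillations (COs) and collective chaos were observed in QIF networks with homogeneous or gamma-distributed delays \cite{PM,DMP,RP}. For the Izhikevich model with a homogeneous delay, Chen and Campbell found that the delay hardly matters when the coupling is weak, and that stronger coupling brings Hopf-Hopf bifurcations, Torus bifurcations and nested oscillations \cite{CC23}. They did not find the route to chaos seen in QIF networks. Recent analytical work on theta neurons gives stability and Hopf criteria for families of delay kernels \cite{BFKM}. Chaos has also been reported with other forms of adaptation \cite{PCM} and with periodic forcing \cite{CMM}. On the other hand, simulations of feedback systems suggest that distributing the delays removes complex dynamics \cite{TSE}. These studies leave open how large the repertoire of a single population is, and where the transition seen in \cite{CC23} leads.

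In this paper, we answer both questions near an asynchronous state of the mean-field model of \cite{CC23} that is stable for some bounded distribution of delays. We fix the neurons, the type of synapse and the coupling strength, and vary only the delay distribution. Theorem~\ref{thm:threshold} gives an explicit threshold. Below it, all nearby solutions converge to the asynchronous state, whatever the delays. Above it, the population can approximate every smooth flow on a torus, as the slow part of the motion on an attracting invariant torus of larger dimension. Theorem~\ref{thm:CO} gives the same conclusion near every stable CO whose period is sensitive to the delays, by moving an arbitrarily small fraction of the synapses to long delays. As a consequence we obtain, for suitably designed distributions, what is to our knowledge the first proof of delay-induced chaos in this class of mean-field models.

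The realization of vector fields in delay equations goes back to Hale \cite{Hale} and to Faria and Magalh\~aes \cite{FM}; see \cite{FP} for parabolic equations. The closest result is that of Choi and LeBlanc \cite{CL}, who realize the amplitude equations of multiple Hopf bifurcations. These works choose the nonlinearity to fit the target. Here the nonlinearity is given, and the only freedom is a nonnegative linear kernel of mass one. Our proof uses several existing ideas. Long delays survive in the phase reduction of an oscillator \cite{Izh98}, and this reduction applies to delay equations \cite{Kotani,NP}. Delayed feedback can change the criticality of a Hopf bifurcation \cite{FFGHS}. Network equations can approximate prescribed vector fields on invariant manifolds \cite{Vak,KV}. Finally, the use of one nonlinear node with memory in place of a network is familiar from reservoir computing \cite{App}.

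Sec.~\ref{sec:model} presents the model and the notion of realization. Sec.~\ref{sec:linear} contains the linear stability analysis and the main results. Sec.~\ref{sec:bif} constructs the delay distributions through a sequence of bifurcations, and Sec.~\ref{sec:disc} discusses the scope of the results. The phase reduction is proved in \ref{app:phase}.

\section{Model description}\label{sec:model}

The mean-field model of \cite{CC23} describes the firing rate $r$, the mean membrane potential $v$, the mean adaptation current $w$ and the synaptic gating variable $s$ by
\begin{equation}\label{eq:mf}
\begin{split}
r'&=\Delta_\eta/\pi+2rv-(\alpha+g_{\rm syn}s)r,\\
v'&=v^2-\alpha v-\pi^2r^2-w+g_{\rm syn}s(e_r-v)+\bar\eta+I_{\rm ext},\\
w'&=a(bv-w)+w_{\rm jump}r,\\
s'&=-s/\tau_s+s_{\rm jump}\int_{[0,\infty)}r(t-\tau)\,h(d\tau).
\end{split}
\end{equation}
The \emph{delay distribution} $h$ is a probability measure on $[0,\infty)$. A homogeneous delay $D$ corresponds to $h=\delta_D$. All parameters are constant, with $\Delta_\eta,g_{\rm syn},\tau_s,s_{\rm jump}>0$. The reversal potential $e_r$ is arbitrary, so the network may be excitatory or inhibitory. We work near solutions with $s<1$, where the bound on $s$ imposed in \cite{CC23} is inactive.

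Without adaptation, \eqref{eq:mf} is the exact Lorentzian reduction of a QIF network. With adaptation in each neuron, it also relies on a moment closure \cite{CC22,PCM}. Our results concern \eqref{eq:mf} itself, which we write as
\begin{equation}\label{eq:sys}
X'=F(X)+B\,(h*r),\qquad r=\eT X,
\end{equation}
with $X=(r,v,w,s)^\top$, $B=(0,0,0,s_{\rm jump})^\top$ and $\mathbf e=(1,0,0,0)^\top$.

Each distribution that realizes a flow below is the sum of a measure with bounded support and a density that is a decaying exponential polynomial. The linear chain trick then turns \eqref{eq:sys} into a system with bounded delay and finitely many extra variables. By an \emph{attracting torus} we mean an invariant $C^1$ torus in the phase space of that system which attracts a neighbourhood exponentially. Its orbits are solutions of \eqref{eq:sys} on the whole real line. It attracts every solution whose history on $(-\infty,0]$ is uniformly close to the history of one of these orbits. We write $\T=\R/2\pi\mathbb Z$.

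\begin{definition}\label{def:real}
Let $f$ be a smooth vector field on $\T^n$ and let $\delta>0$. A family of delay distributions $h_\rho$, $0<\rho<\rho_0$, \emph{realizes $f$ with accuracy $\delta$} if, for each $\rho$, system \eqref{eq:sys} has an attracting torus with $C^1$ coordinates $(\vartheta,x)\in\T^{m+1}\times\T^n$ in which
\begin{equation}\label{eq:real}
\vartheta'=\boldsymbol\omega_\rho+\sigma_\rho\big(d(x)+o(1)\big),\qquad
x'=\sigma_\rho\big(\tilde f(x)+o(1)\big).
\end{equation}
Here $\boldsymbol\omega_\rho\in\R^{m+1}$ and $\sigma_\rho>0$ are constants. The integer $m$ and the $C^1$ maps $d$ and $\tilde f$ do not depend on $\rho$, and $\|\tilde f-f\|_{C^1}<\delta$. The terms $o(1)$ tend to zero in $C^1(\T^{m+1+n})$ as $\rho\to0$.
\end{definition}

The choice of a torus for $x$ loses little, since any smooth vector field on a closed ball of $\R^n$ can be placed inside $\T^n$.

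Next, suppose that $h_0$ has bounded support and that \eqref{eq:sys} with $h=h_0$ has a periodic solution $X_0(\omega t)$, where $X_0$ has minimal period $2\pi$. This CO is \emph{linearly stable} if its trivial Floquet multiplier is simple and all others lie inside the unit circle. Let $Z(\theta)$ be its phase response curve. That is, the solution of the variational equation that starts from zero history with a jump $B$ at phase $\theta$ approaches $Z(\theta)$ times the $\theta$-derivative of $X_0$. The convergence is exponential, uniformly in $\theta$ \cite[Ch.~8]{HVL}. Put $r_0=\eT X_0$, write $\langle\cdot\rangle$ for the mean over $\theta$, and define
\[
\Gamma(\psi)=\big\langle Z(\theta)\,r_0(\theta-\psi)\big\rangle .
\]
If $h_0$ is perturbed in the direction of a signed measure $h_1$ with bounded support and mass zero, the derivative of the frequency is $\int\Gamma(\omega\tau)\,h_1(d\tau)$. We call the CO \emph{delay-sensitive} if this derivative is nonzero for some $h_1$, that is, if $\Gamma$ is not constant. In terms of Fourier coefficients, this means
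\begin{equation}\label{eq:sens}
\hat r_\ell\,\hat Z_\ell\ne0\quad\text{for some }\ell\ge1,\qquad
\hat r_\ell=\langle r_0e^{-i\ell\theta}\rangle,\quad \hat Z_\ell=\langle Ze^{-i\ell\theta}\rangle .
\end{equation}
For a homogeneous delay it suffices that $d\omega/dD\neq0$.

\section{Linear stability analysis and main results}\label{sec:linear}

Asynchronous states are equilibrium points (EPs) of \eqref{eq:mf}, and their positions do not depend on $h$. Fix an EP $X_s=(r_s,v_s,w_s,s_s)$ with $r_s>0$. Let $J=g_{\rm syn}\tau_ss_{\rm jump}$, $K=\alpha+Jr_s-2v_s$ and $H(\lambda)=\int e^{-\lambda\tau}h(d\tau)$. As in \cite{CC23}, the characteristic roots are the zeros of
\[
\Lambda(\lambda)=P(\lambda)+Q(\lambda)H(\lambda),
\]
where
\begin{align*}
P(\lambda)&=\big[(\lambda+a)\big((\lambda+K)^2+4\pi^2r_s^2\big)+ab(\lambda+K)+2w_{\rm jump}r_s\big](\tau_s\lambda+1),\\
Q(\lambda)&=Jr_s\big[(\lambda+a)\big(\lambda+K-2(e_r-v_s)\big)+ab\big].
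\end{align*}
The EP is linearly stable if $\Lambda$ has no zero in $\re\lambda\ge0$. Since $|H|\le1$ there and $\deg Q<\deg P$, such zeros lie in a bounded set independent of $h$.

With $A_0=DF(X_s)$ and $R_0(\lambda)=(\lambda-A_0)^{-1}$, we have $P(\lambda)=\tau_s\det(\lambda-A_0)$. The transfer function of the synaptic loop is
\[
G(\lambda)=\eT R_0(\lambda)B=-Q(\lambda)/P(\lambda).
\]
Whether the gain $|G(i\omega)|$ exceeds one is decided by the sign of
\[
W(\omega)=|P(i\omega)|^2-|Q(i\omega)|^2,
\]
which is a quartic polynomial in $\omega^2$.

\begin{theorem}\label{thm:threshold}
Suppose that $X_s$ is linearly stable for at least one delay distribution with bounded support.
\begin{itemize}
\item[(a)] If $W(\omega)>0$ for all real $\omega$, there are constants $\delta_0,C>0$ such that the following holds for every delay distribution. Any solution with a continuous history within distance $\delta\le\delta_0$ of $X_s$ remains within distance $C\delta$ of $X_s$ and converges to $X_s$.
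\item[(b)] If $W(\omega)<0$ for some real $\omega$, then for every $n$, every smooth vector field $f$ on $\T^n$ and every $\delta>0$, some family of delay distributions realizes $f$ with accuracy $\delta$. The solutions on the attracting tori can be confined to any given neighbourhood of $X_s$.
\end{itemize}
\end{theorem}

Part (b) rests on the next result, which does not require small amplitude or the particular form of $F$.

\begin{theorem}\label{thm:CO}
Consider \eqref{eq:sys} with any smooth $F$ and any vectors $B,\mathbf e$, in any dimension. Suppose that it has a linearly stable, delay-sensitive CO $X_0(\omega t)$ for a distribution $h_0$ with bounded support. Then, for every $n$, every smooth $f$ on $\T^n$ and every $\delta>0$, some family $h_\rho$ realizes $f$ with accuracy $\delta$ and has the following properties.
\begin{itemize}
\item[(i)] $h_\rho$ is the sum of $(1-\mu_\rho)h_0$ and a nonnegative density of mass $\mu_\rho$, and $\mu_\rho\to0$ as $\rho\to0$.
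\item[(ii)] There is a $C^1$ embedding $(a_1,\dots,a_m):\T^n\to(0,\infty)^m$ such that, uniformly on the attracting torus,
\begin{equation}\label{eq:readout}
X=X_0\Big(\vartheta_0+\rho\sum_{j=1}^m a_j(x)\sin\vartheta_j\Big)+o(\rho).
\end{equation}
\end{itemize}
\end{theorem}

Thus the population keeps its waveform. Its timing is modulated by $m$ slower rhythms, and their amplitudes follow the prescribed flow.

\begin{corollary}\label{cor:chaos}
Under the hypotheses of Theorem~\ref{thm:threshold}(b) or of Theorem~\ref{thm:CO}, some delay distribution yields a compact attracting set with positive topological entropy, on which every orbit has a positive Lyapunov exponent. Also, for every $k$, some delay distribution yields at least $k$ disjoint compact attracting sets.
\end{corollary}

Table~\ref{tab:ex} illustrates the criterion for two networks studied in \cite{CC23}. In both, $P$ passes the Routh-Hurwitz test and $|G(0)|<1$. The uniform distribution on $[0,D]$ has $|H(\lambda)|\le\min(1,2/(D|\lambda|))$ for $\re\lambda\ge0$. For large $D$ it therefore gives $|GH|<1$ there, and the EP is stable. Since $|Q|>|P|$ at the listed frequency, both networks fall under part (b). This includes the inhibitory network in which no chaos was found with a homogeneous delay.

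\begin{table}[ht]
\centering
\begin{tabular}{lccccccccc}
\hline\hline
&$e_r$&$\bar\eta$&$w_{\rm jump}$&$r_s$&$P(0)$&$|Q(0)|$&$\omega$&$|P(i\omega)|$&$|Q(i\omega)|$\\
\hline
Excitatory&$1$&$0.25$&$0.025$&$0.0782$&$0.0058$&$0.0022$&$0.5$&$0.060$&$0.154$\\
Inhibitory&$-0.1538$&$0.4$&$0.0189$&$0.0649$&$0.0038$&$0.0018$&$0.4$&$0.043$&$0.100$\\
\hline\hline
\end{tabular}
\caption{Rounded values for $g_{\rm syn}=1$, $\Delta_\eta=0.02$, $\alpha=0.6215$, $a=0.0077$, $b=-0.0062$, $\tau_s=2.6$, $s_{\rm jump}=1.2308$ and $I_{\rm ext}=0$. No proof depends on this table.}
\label{tab:ex}
\end{table}

Part (a) is a version of the classical small-gain argument, with constants that are uniform in $h$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Let $H_*$ be the transform of a stabilizing distribution. For $0\le\gamma\le1$, the function $P+\gamma QH_*$ has no imaginary zero, so its number of zeros in the right half-plane is constant. Hence $A_0$ is Hurwitz, and $\sup_{\re\lambda\ge0}|G|<1$ by the maximum principle. This supremum is the spectral radius of $g_0(t)=\eT e^{A_0t}B$ in the convolution algebra $L^1(0,\infty)$. Therefore
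\[
\sum_{k\ge1}\|(g_0*h)^{*k}\|_{1}\le\sum_{k\ge1}\|g_0^{*k}\|_1<\infty .
\]
Put $\xi=X-X_s$ and
\[
\xi_0(t)=e^{A_0t}\xi(0)+\int_0^te^{A_0(t-t')}\Big[B\int_{(t',\infty)}\eT\xi(t'-\tau)\,h(d\tau)+\tfrac12D^2F\big(\xi(t'),\xi(t')\big)\Big]dt'.
\]
With convolutions on $[0,\infty)$, variation of constants gives
\[
\xi=\xi_0+e^{A_0\cdot}B*h*\sum_{k\ge0}(g_0*h)^{*k}*\eT\xi_0 .
\]
The kernel has an $L^1$ norm bounded independently of $h$, and $h((t,\infty))\to0$. So, with $C_1$ independent of $h$,
\[
\sup_{[0,t]}|\xi|\le C_1\Big(\delta+\sup_{[0,t]}|\xi|^2\Big),\qquad
\limsup_{t\to\infty}|\xi|\le C_1\limsup_{t\to\infty}|\xi|^2,
\]
the second inequality holding for bounded solutions. For small $\delta$, the first inequality and continuity give $|\xi|\le2C_1\delta$ for all time. The second then gives $\xi\to0$.
\end{proof}

\section{Bifurcation analysis}\label{sec:bif}

The construction has three parts. A small fraction of long delays makes the phase of a CO obey an equation with a freely chosen memory kernel. A degenerate multiple Hopf bifurcation of this equation has amplitude equations whose coupling matrix we can prescribe. These amplitude equations can approximate any flow.

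\subsection{Persistence of invariant tori}

An invariant $C^1$ torus $\mathcal T$ of a flow or diffeomorphism $\phi^t$ is \emph{normally attracting} if there are $0\le k_1<k_2$ and $C$ with the following properties. On tangent vectors $\|D\phi^t\|\le Ce^{k_1|t|}$ for all $t$, and on the normal (quotient) bundle $\|D\phi^t\|\le Ce^{-k_2t}$ for $t\ge0$.

We say that a vector field $V$ \emph{carries} a vector field $f_0$ on $\T^n$ if it has such a torus, and if a smooth map $\mathsf x$ from a neighbourhood of $\mathcal T$ to $\T^n$ restricts to a diffeomorphism of $\mathcal T$ onto $\T^n$ that takes $V$ to $f_0$. We use two standard facts.

\begin{itemize}
\item[(N1)] Under a $C^1$-small perturbation, a normally attracting torus persists as a $C^1$-close normally attracting torus. It is the largest invariant set in a fixed neighbourhood and attracts that neighbourhood exponentially \cite[Thm.~4.1]{HPS}. Hence, if $V$ carries $f_0$, any field $C^1$-close to $V$ carries a field $C^1$-close to $f_0$, with the same $\mathsf x$.
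\item[(N2)] Let $Y'=\eta V(Y,y,\eta)$, $y'=V_1(Y,y,\eta)$ be smooth, and let $y_0(Y)$ be a smooth family of linearly stable equilibria of the fast equation at $\eta=0$. Over a compact set and for small $\eta>0$, there is a locally invariant manifold $y=y_0(Y)+O(\eta)$ that attracts at a rate of order one. On it, $Y'=\eta\,(V(Y,y_0(Y),0)+O(\eta))$ in $C^1$ \cite{Fen}.
\end{itemize}

Suppose that a torus is normally attracting inside an invariant manifold, and that this manifold attracts at a rate greater than $k_1$. Then the torus is normally attracting in the whole space, because the derivative on its normal bundle is block triangular. In (N2), therefore, if $V(Y,y_0(Y),0)$ carries $f_0$, the full system carries $\eta(f_0+o(1))$.

\begin{lemma}\label{lem:fast}
Let a smooth field $V$ carry $f_0$ on a torus $\mathcal T$, and let $d$ be smooth. Consider
\[
\vartheta'=\Omega_\varepsilon+d(Y)+o(1),\qquad Y'=V(Y)+o(1),\qquad\vartheta\in\T^m,
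\]
where the $\Omega_\varepsilon$ are arbitrary constant vectors and the errors tend to zero in $C^1$ near $\T^m\times\mathcal T$ as $\varepsilon\to0$. For small $\varepsilon$ there is a normally attracting torus, which converges in $C^1$ to $\T^m\times\mathcal T$. In the coordinates $\vartheta$ and $x=\mathsf x(Y)$, the flow on it is
\[
\vartheta'=\Omega_\varepsilon+d|_{\mathcal T}(x)+o(1),\qquad x'=f_0(x)+o(1),
\]
with errors tending to zero in $C^1$.
\end{lemma}

\begin{proof}
It suffices to treat sequences along which $\Omega_\varepsilon$ converges modulo $2\pi$. In the rotating coordinate $\vartheta-\Omega_\varepsilon t$, the system is a $C^1$-small, time-dependent perturbation of $(d,V)$. So its time-one map converges in $C^1$ to the time-one map of $(d,V)$ followed by a translation in $\vartheta$. For this limit, $\T^m\times\mathcal T$ is normally attracting, since the phases increase the tangential bound by at most a factor $C(1+|t|)$.

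By (N1), the time-one map has a nearby normally attracting torus. Its image under the flow for a short time is also invariant under the time-one map and is nearby, so it lies in the torus. The torus is thus invariant under the flow. Evaluating $\vartheta'$ and $D\mathsf x(Y)Y'$ on it gives the equations.
\end{proof}

\subsection{The phase equation induced by long delays}

\begin{proposition}\label{prop:phase}
Assume the hypotheses of Theorem~\ref{thm:CO}. Let $A$ be a real $N\times N$ matrix and let $\kappa>0$ be such that $A+\kappa$ is Hurwitz. Let $\beta,c\in\R^N$, and let $O\subset\R^{2N+1}$ be bounded and open. There are real constants $\omega_1,c_0$ and, for small $\varepsilon>0$, delay distributions $h^\varepsilon$ with the following properties.

The distribution $h^\varepsilon$ is the sum of $(1-\mu^\varepsilon)h_0$ and a nonnegative density of mass $\mu^\varepsilon=O(\varepsilon)$. System \eqref{eq:sys} has a locally invariant manifold with coordinates $(\theta,p,q,q_0)\in\T\times O$. On it $X=X_0(\theta)+O(\varepsilon)$ and, up to errors $O(\varepsilon^2)$ in $C^1$,
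\begin{equation}\label{eq:reduced}
\begin{gathered}
\theta'=\omega+\varepsilon(\omega_1+\nu/\ell),\qquad \nu=c^\top p+c_0q_0,\\
p'=\varepsilon\big(Ap+\nu(\beta+q)\big),\qquad q'=\varepsilon(Aq-\nu p),\qquad q_0'=-\varepsilon\kappa q_0,
\end{gathered}
\end{equation}
where $\ell$ is given by \eqref{eq:sens}. Every normally attracting torus of the flow on this manifold is an attracting torus of \eqref{eq:sys}.
\end{proposition}

The proof is in \ref{app:phase}. For $q_0=0$ and in the time $\varepsilon t$, the slow equations are
\begin{equation}\label{eq:pq}
p'=Ap+\nu(\beta+q),\qquad q'=Aq-\nu p,\qquad\nu=c^\top p .
\end{equation}
If $\varphi'=\nu$, their bounded solutions satisfy
\[
\varphi'(t)=\int_0^\infty\mathcal K(\tau)\sin\big(\varphi(t)-\varphi(t-\tau)\big)\,d\tau,\qquad
\mathcal K(\tau)=-c^\top e^{A\tau}A\beta .
\]
The nonlinearity is still fixed, but the kernel $\mathcal K$ has no constraint on its sign or size.

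\subsection{Amplitude equations that approximate any flow}

Consider the oscillators
\begin{equation}\label{eq:amp}
z_j''+z_j'=z_j\Big(\gamma_j+\sum_{k=1}^mC_{jk}|z_k|^2\Big),\qquad z_j\in\mathbb C\setminus\{0\},\quad j=1,\dots,m .
\end{equation}
The variables $I_j=|z_j|^2$ and $z_j'/z_j$ satisfy a closed system, which we call the \emph{radial part} of \eqref{eq:amp}.

\begin{lemma}\label{lem:amp}
For every smooth $f$ on $\T^n$ and $\delta>0$, there are $m$, real $\gamma_j$ and a matrix $C$ with real off-diagonal entries such that the radial part of \eqref{eq:amp} carries $\sigma\tilde f$, where $\sigma>0$ and $\|\tilde f-f\|_{C^1}<\delta$. The map $\mathsf x$ depends only on $I$.
\end{lemma}

\begin{proof}
Embed $\T^n$ in $(0,\infty)^{2n}$ by $\xi=(2+\cos x_i,\,2+\sin x_i)_{i\le n}$. In polar coordinates $(x_i,\varrho_i)$ about the centres of these circles, consider $x'=f(x)$, $\varrho_i'=-k_2(\varrho_i-1)$. For large $k_2$, this field $V$ carries $f$. Fix a compact tubular neighbourhood $\mathcal U\subset(0,\infty)^{2n}$ of the torus.

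Constants and the functions $\sqrt{1+\mathbf a\cdot\xi}$, with $|\mathbf a\cdot\xi|\le1/2$ on $\mathcal U$, span a dense subspace of $C^1(\mathcal U)$. This follows by the usual differentiation argument \cite{Pinkus}. The $k$th derivative of $\sqrt{1+t\,\mathbf a\cdot\xi}$ at $t=0$ is a nonzero multiple of $(\mathbf a\cdot\xi)^k$, and these powers span the polynomials. We can therefore approximate $V_i(\xi)/\xi_i$ in $C^1(\mathcal U)$ by
\[
b_i+\sum_lb_{il}\big(2-\sqrt{1+\mathbf a_l\cdot\xi}\,\big).
\]
Now consider
\[
\xi_i'=\eta_1\xi_i\Big(b_i+\sum_lb_{il}y_l\Big),\qquad
y_l'=y_l\big(3-\mathbf a_l\cdot\xi-4y_l+y_l^2\big).
\]
The fast equilibrium $y_l=2-\sqrt{1+\mathbf a_l\cdot\xi}$ lies in $(0,2)$ and has eigenvalue $y_l(2y_l-4)<0$. By (N1) and (N2), for small $\eta_1>0$ this system carries a positive multiple of a field close to $f$. With $I=(\xi,y)$, it has the form
\begin{equation}\label{eq:kolm}
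I_j'=I_j\big(\bar\gamma_j+(MI)_j+\varsigma_j^2I_j^2\big),
\end{equation}
where $\bar\gamma$ and $M$ are real and $\varsigma_j\in\{0,1\}$.

In \eqref{eq:amp}, take $\gamma=\eta\bar\gamma$ and $C=\eta M+i\sqrt\eta\,\operatorname{diag}(\varsigma_j)$. Write $z_j'/z_j=\eta u_j+i\sqrt\eta\,\tilde u_j$. The radial part becomes
\begin{align*}
I_j'&=2\eta I_ju_j,\\
u_j'&=-u_j+\tilde u_j^2+\bar\gamma_j+(MI)_j-\eta u_j^2,\\
\tilde u_j'&=-\tilde u_j+\varsigma_jI_j-2\eta u_j\tilde u_j .
\end{align*}
At $\eta=0$ the fast equilibrium is $\tilde u_j=\varsigma_jI_j$, $u_j=\bar\gamma_j+(MI)_j+\varsigma_j^2I_j^2$, and all its eigenvalues equal $-1$. The slow field is twice \eqref{eq:kolm}. A second use of (N2) completes the proof.
\end{proof}

\subsection{Multiple Hopf bifurcation of the phase equation}

We next show that \eqref{eq:amp} is a normal form of \eqref{eq:pq}. The normal form coefficients will be values of a characteristic function, which the following lemma lets us prescribe without creating unstable roots.

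\begin{lemma}\label{lem:interp}
Given distinct $\nu_1,\dots,\nu_L>0$ and nonzero $E_1,\dots,E_L\in\mathbb C$, there is a real rational function $E$ with no zero or pole in $\re\lambda\ge0$, such that $E(\infty)=1$ and $E(i\nu_l)=E_l$.
\end{lemma}

\begin{proof}
For an integer $k$, choose a real polynomial of degree less than $2L$ whose quotient $\psi_k$ by $(\lambda+1)^{2L}$ satisfies $\psi_k(i\nu_l)=\exp(k^{-1}\log E_l)-1$. These values tend to zero as $k\to\infty$. So $\sup_{\re\lambda\ge0}|\psi_k|<1$ for large $k$, and we take $E=(1+\psi_k)^k$.
\end{proof}

\begin{proposition}\label{prop:hopf}
For every smooth $f$ on $\T^n$ and $\delta>0$, there are a Hurwitz matrix $A$, a vector $c$ and vectors $\beta_\rho$ such that, for small $\rho>0$, system \eqref{eq:pq} with $\beta=\beta_\rho$ carries the field
\begin{equation}\label{eq:carried}
\vartheta'=\Omega+\rho\sigma\big(d(x)+o(1)\big),\qquad x'=\rho\sigma\big(\tilde f(x)+o(1)\big)
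\end{equation}
on $\T^m\times\T^n$. Here $\Omega,\sigma,d,\tilde f$ do not depend on $\rho$, $\sigma>0$, $\|\tilde f-f\|_{C^1}<\delta$, and the errors tend to zero in $C^1$. Moreover, there are linear functions $\Phi_\rho(p)$ and a $C^1$ embedding $\tilde a:\T^n\to(0,\infty)^m$ such that, on the torus,
\begin{equation}\label{eq:Phi}
\Phi_\rho=\rho\sum_j\tilde a_j(x)\sin\vartheta_j+o(\rho),\qquad
\|\nu-\Phi_\rho'\|_{C^1}=O(\rho^3).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the linear part.} Take $m,\gamma,C$ from Lemma~\ref{lem:amp} and rationally independent $\Omega_1,\dots,\Omega_m>0$. By (N1), a small real change of $C$ lets us assume that $C_{jj}\ne0$ and $\Omega_k^2C_{jk}\neq\pm\Omega_j^2C_{kj}$ for $j\ne k$. Put $\lambda_{\pm j}=\pm i\Omega_j$ and
\[
\chi(\lambda)=E(\lambda)\prod_{j=1}^m\frac{(\lambda^2+\Omega_j^2)^2}{(\lambda+1)^4},\qquad
S(y)=y\,\chi(iy)\quad(y\in\R).
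\]
We choose $E$ by Lemma~\ref{lem:interp} so that
\begin{equation}\label{eq:design}
\chi''(\lambda_j)=-\frac2{\Omega_j},\qquad S(2\Omega_j)=2\Omega_j^2C_{jj},\qquad
S(\Omega_j\pm\Omega_k)=\frac{\Omega_k^2C_{jk}\pm\Omega_j^2C_{kj}}2\quad(j\ne k).
\end{equation}
This is possible because the frequencies $\Omega_j$, $2\Omega_j$ and $|\Omega_j\pm\Omega_k|$ ($j<k$) are distinct and the required values are nonzero. Exchanging $j$ and $k$ is consistent with $S(-y)=-\overline{S(y)}$, since the off-diagonal entries of $C$ are real.

The function $1-\chi$ is strictly proper and has stable poles. Hence $1-\chi(\lambda)=c^\top R(\lambda)\beta_0$, where $R(\lambda)=(\lambda-A)^{-1}$, for some real $\beta_0,c$ and real Hurwitz $A$. For $L=A+\beta_0c^\top$,
\begin{equation}\label{eq:SM}
\det(\lambda-L)=\chi(\lambda)\det(\lambda-A),\qquad c^\top(\lambda-L)^{-1}=c^\top R(\lambda)/\chi(\lambda).
\end{equation}
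So the $\lambda_{\pm j}$ are double eigenvalues of $L$, and all other eigenvalues have negative real part. Let $\Pi_j$ be the spectral projection for $\lambda_j$, and define
\[
U_j=c^\top\Pi_jp,\qquad Y_j=c^\top(L-\lambda_j)\Pi_jp=-\Omega_jc^\top R(\lambda_j)p .
\]
The last equality compares the coefficients of $(\lambda-\lambda_j)^{-2}$ in \eqref{eq:SM}. The eigenvector $\mathbf v_j=R(\lambda_j)\beta_0$ has $(U_j,Y_j)=(1,0)$, and $Y_j$ is not the zero functional. Thus $(U_j,Y_j)$ are coordinates on the range of $\Pi_j$. Let $\tilde{\mathbf v}_j$ be the vector in this range with coordinates $(0,1)$, and set
\[
\beta_\rho=\beta_0+2\re\sum_{j=1}^m\big(-\rho\,\mathbf v_j+\rho^2\gamma_j\tilde{\mathbf v}_j\big).
\]
Then \eqref{eq:pq} gives exactly
\begin{equation}\label{eq:UY}
\begin{split}
U_j'&=\lambda_jU_j+Y_j+\nu\big(-\rho+c^\top\Pi_jq\big),\\
Y_j'&=\lambda_jY_j+\nu\big(\rho^2\gamma_j-\Omega_jc^\top R(\lambda_j)q\big).
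\end{split}
\end{equation}

\emph{Step 2: the centre manifold.} Apply the centre manifold theorem \cite{Kuz} at $(p,q,\rho)=0$, with $\rho$ as a parameter and with smoothness $C^5$. On the manifold, $q$ and the stable part of $p$ are of second order in $\rho$ and the centre part $p_c$. The quadratic part $q_2$ of $q$ is the unique solution of
\[
Dq_2\,Lp_c=Aq_2-(c^\top p_c)p_c,
\]
so it does not involve $\rho$.

Scale $U_j=\rho z_j$ and $Y_j=\rho^2y_j$, and put $z_{-j}=\bar z_j$ and $\mathbf v_{-j}=\bar{\mathbf v}_j$. With sums over signed indices and errors in $C^1$ on bounded sets,
\[
p=\rho\sum_kz_k\mathbf v_k+O(\rho^2),\qquad
q=-\rho^2\sum_{k,l}z_kz_lR(\lambda_k+\lambda_l)\mathbf v_l+O(\rho^3).
\]
By the resolvent identity, $c^\top R(\lambda)R(\lambda')R(\lambda'')\beta_0=-\chi[\lambda,\lambda',\lambda'']$, where the brackets denote a divided difference. Hence \eqref{eq:UY} becomes
\begin{align*}
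z_j'&=\lambda_jz_j+\rho\Big(y_j-\sum_kz_k\Big)+O(\rho^2),\\
y_j'&=\lambda_jy_j+\rho\Big(\sum_kz_k\Big)\Big(\gamma_j-\Omega_j\sum_{k,l}z_kz_l\,\chi[\lambda_j,\lambda_k+\lambda_l,\lambda_l]\Big)+O(\rho^2).
\end{align*}

\emph{Step 3: the normal form.} A polynomial change of variables, equal to the identity up to $O(\rho)$, removes the nonresonant terms of order $\rho$. By rational independence, the resonant cubic monomials in $y_j'$ are the $z_j|z_k|^2$. Recall that $\chi$ and $\chi'$ vanish at every $\lambda_l$.

For $k\ne j$, the six orderings of the factors give the coefficient
\begin{align*}
&-\Omega_j\sum_\pm\Big(\chi[\lambda_j,\lambda_j\pm\lambda_k,\lambda_j]+\chi[\lambda_j,\lambda_j\pm\lambda_k,\pm\lambda_k]+\chi[\lambda_j,0,\pm\lambda_k]\Big)\\
&\qquad=-\Omega_j\sum_\pm\Big(\frac{\chi(\lambda_j\pm\lambda_k)}{\lambda_k^2}\pm\frac{\chi(\lambda_j\pm\lambda_k)}{\lambda_j\lambda_k}\pm\frac{\chi(0)}{\lambda_j\lambda_k}\Big)
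=\frac{S(\Omega_j+\Omega_k)+S(\Omega_j-\Omega_k)}{\Omega_k^2}.
\end{align*}
For $k=j$, the three orderings give
\[
-\Omega_j\Big(\frac{\chi(2\lambda_j)}{\lambda_j^2}+\frac{\chi(0)}{\lambda_j^2}-\frac{\chi(0)}{\lambda_j^2}\Big)=\frac{S(2\Omega_j)}{2\Omega_j^2}.
\]
By \eqref{eq:design}, the coefficient is $C_{jk}$ in both cases. Thus
\begin{align*}
z_j'&=i\Omega_jz_j+\rho(y_j-z_j)+O(\rho^2),\\
y_j'&=i\Omega_jy_j+\rho z_j\Big(\gamma_j+\sum_{k=1}^mC_{jk}|z_k|^2\Big)+O(\rho^2).
\end{align*}

\emph{Step 4: the torus.} In the time $\rho t$, the variables $|z_j|^2$ and $y_j/z_j-1$ satisfy the radial part of \eqref{eq:amp} up to $O(\rho)$. The phase $\vartheta_j=\arg z_j$ has derivative $\Omega_j/\rho+\im(y_j/z_j)+O(\rho)$. Lemmas~\ref{lem:amp} and~\ref{lem:fast} give a normally attracting torus in the centre manifold, with flow \eqref{eq:carried}. Its tangential rate is $O(\rho)$ in the original time, while the centre manifold attracts at a rate of order one. So the torus is normally attracting for \eqref{eq:pq}.

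Finally, $L_\rho=A+\beta_\rho c^\top$ is invertible for small $\rho$. Let $\Phi_\rho=c^\top L_\rho^{-1}p$. Since $p'=L_\rho p+\nu q$, on the torus we have
\[
\Phi_\rho'-\nu=\nu\,c^\top L_\rho^{-1}q=O(\rho^3),\qquad
\Phi_\rho=2\rho\sum_{j=1}^m\frac{|z_j|}{\Omega_j}\sin\vartheta_j+O(\rho^2).
\]
This is \eqref{eq:Phi} with $\tilde a_j=2\sqrt{I_j(x)}/\Omega_j$, evaluated on the torus of the radial part. The map $\tilde a$ is an embedding because $\mathsf x$ depends only on $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CO}]
Take $A,c,\beta_\rho$ from Proposition~\ref{prop:hopf}, and fix $\kappa>0$ with $A+\kappa$ Hurwitz. Note that $\kappa$ does not depend on $\rho$. For small $\rho$ the tangential rate of \eqref{eq:carried} is less than $\kappa$. So, for any $c_0$, the $(p,q,q_0)$ system in \eqref{eq:reduced}, in the time $\varepsilon t$, carries \eqref{eq:carried} on a torus in $\{q_0=0\}$.

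Apply Proposition~\ref{prop:phase} with a set $O$ containing this torus, and replace $\theta$ by $\vartheta_0=\theta-\Phi_\rho(p)/\ell$. In the time $\varepsilon t$,
\[
\vartheta_0'=\omega/\varepsilon+\omega_1+d_0(p,q,q_0)+O(\varepsilon),
\]
where $d_0$ is smooth. By \eqref{eq:Phi}, $d_0=O(\rho^3)$ in $C^1$ on the torus.

For fixed $\rho$, Lemma~\ref{lem:fast} gives a normally attracting torus of dimension $m+1+n$, with errors that vanish as $\varepsilon\to0$. By Proposition~\ref{prop:phase}, it is an attracting torus of \eqref{eq:sys}. Choose $\varepsilon=\varepsilon(\rho)$ so small that these errors, the difference $X-X_0(\theta)$ and $\mu^\varepsilon$ are all less than $\rho^2$, and set $h_\rho=h^{\varepsilon(\rho)}$. Then \eqref{eq:real} holds with $\sigma_\rho=\varepsilon\rho\sigma$, and (i) holds. Since $\theta=\vartheta_0+\Phi_\rho/\ell$, Eq.~\eqref{eq:Phi} gives \eqref{eq:readout} with $a_j=\tilde a_j/\ell$.
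\end{proof}

\subsection{Stable oscillations near the asynchronous state}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
By Theorem~\ref{thm:CO}, it suffices to find distributions with bounded support that yield linearly stable, delay-sensitive COs arbitrarily close to $X_s$.

Let $\mathcal P$ be the convex set of distributions with bounded support that dominate a positive multiple of Lebesgue measure on $[0,1]$. A \emph{correction} adds to $h\in\mathcal P$ a small continuous real function on $[0,1]$ with integral zero. The result is again in $\mathcal P$. The functions $1$, $\tau^k\cos\omega\tau$ and $\tau^k\sin\omega\tau$ ($k\ge0$, $\omega>0$) are linearly independent. So corrections from a finite-dimensional space can make arbitrary small changes in finitely many values and derivatives of $H$ on the positive imaginary axis. The size of the correction is of the order of those changes.

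\emph{Step 1: one critical pair.} Stability is an open condition in total variation, so some element of $\mathcal P$ is stabilizing. Choose $\omega_*>0$ with $W(\omega_*)<0$. Then $-P(i\omega_*)/Q(i\omega_*)$ lies in the open unit disc. It equals $H(i\omega_*)$ for a mixture of two point masses and a small uniform part, so some element of $\mathcal P$ is not stabilizing.

On the segment between these two distributions, take the first one that is not stabilizing. Its roots in $\re\lambda\ge0$ are imaginary and finite in number. None is zero, because $\Lambda(0)$ does not depend on $h$. Also $Q$ does not vanish at them, because they would then be roots for every $h$.

At each such root $i\omega_l$ with $\omega_l>0$, of multiplicity $k_l$, prescribe a monic polynomial close to $(\lambda-i\omega_l)^{k_l}$. Divisibility of $\Lambda$ by these polynomials is a linear system for the correction. For the unperturbed polynomials, this system is surjective and its right-hand side is zero. It therefore has a small solution for nearby polynomials. By Rouch\'e's theorem, no other roots enter $\re\lambda\ge0$.

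We can thus arrange that the only roots in $\re\lambda\ge0$ are a simple pair $\pm i\omega$, with $\omega$ outside any given finite set. In particular, we assume $P(i\omega)P(2i\omega)\ne0$.

\emph{Step 2: a nonzero cubic coefficient.} Let $F_2=D^2F$ and $\mathcal M(\lambda)=\lambda-A_0-H(\lambda)B\eT$. The right and left null vectors of $\mathcal M(i\omega)$ are $\xi=R_0(i\omega)B$ and $\eT R_0(i\omega)$. They satisfy $\eT R_0\mathcal M'\xi=G\Lambda'/P$ at $i\omega$. Since $F$ is quadratic, the cubic coefficient of the Hopf normal form \cite[Ch.~X]{DGVW} is
\begin{gather*}
c_1=\frac{P(i\omega)}{G(i\omega)}\,\frac{\mathcal N}{\Lambda'(i\omega)},\\
\mathcal N=\eT R_0(i\omega)\Big[\tfrac12F_2\big(\bar\xi,\mathcal M(2i\omega)^{-1}F_2(\xi,\xi)\big)+F_2\big(\xi,\mathcal M(0)^{-1}F_2(\xi,\bar\xi)\big)\Big].
\end{gather*}
Put $G_2(\lambda,\lambda')=\eT R_0(\lambda+\lambda')F_2(R_0(\lambda)B,R_0(\lambda')B)$. From $\mathcal M^{-1}=R_0+\frac{H}{1-GH}R_0B\eT R_0$ we obtain
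\[
\mathcal N=\mathcal N_0(\omega)+\tfrac12G_2(-i\omega,2i\omega)\,G_2(i\omega,i\omega)\,\frac{H(2i\omega)}{1-G(2i\omega)H(2i\omega)},
\]
where $\mathcal N_0$ does not depend on $h$.

For large $\lambda$, the $s$, $r$ and $v$ components of $R_0(\lambda)B$ are, respectively,
\[
\frac{s_{\rm jump}}\lambda+O(\lambda^{-2}),\qquad
-\frac{g_{\rm syn}s_{\rm jump}r_s}{\lambda^2}+O(\lambda^{-3}),\qquad O(\lambda^{-2}).
\]
The term $-g_{\rm syn}sr$ in \eqref{eq:mf} then gives, for both pairs of arguments above and as $\omega\to\infty$,
\[
G_2(\lambda,\lambda')=\frac{g_{\rm syn}^2s_{\rm jump}^2r_s}{(\lambda\lambda')^2}+O(\omega^{-5}).
\]
So both factors $G_2$ are nonzero rational functions of $\omega$, and in Step 1 we avoid their zeros. A correction that changes $H(2i\omega)$ and keeps $H(i\omega)$ now makes $\mathcal N\ne0$.

\emph{Step 3: supercriticality.} We rotate $\Lambda'(i\omega)$ by adding one long delay. Given $\zeta\in\mathbb C$ with $0<|\zeta|<1$, write $t_0e^{i\psi}=-\zeta\Lambda'(i\omega)/Q(i\omega)$ with $t_0>0$. Let $\tau\to\infty$ through values with $e^{-i\omega\tau}=e^{i\psi}$, and put $\eta=t_0/\tau$. Replace $h$ by $(1-\eta)h+\eta\delta_\tau$, and restore $H(i\omega)$ by a correction of size $O(\eta)$.

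This changes $H$ by $O(\eta)$, uniformly in $\re\lambda\ge0$. Near $i\omega$, the new characteristic function is
\[
\Lambda_\eta(\lambda)=\Lambda(\lambda)+\eta Q(\lambda)\big(e^{-\lambda\tau}-e^{-i\omega\tau}\big)+O(\eta|\lambda-i\omega|).
\]
For $\re\lambda\ge0$ we have $\eta|e^{-\lambda\tau}-e^{-i\omega\tau}|\le t_0|\lambda-i\omega|$. Also $t_0|Q(i\omega)|<|\Lambda'(i\omega)|$. Hence $i\omega$ is simple and is the only root in a fixed closed half-disc. Outside this half-disc and its conjugate, the uniform estimate excludes roots in $\re\lambda\ge0$.

As $\eta\to0$, $\Lambda_\eta'(i\omega)\to(1+\zeta)\Lambda'(i\omega)$, and the change in $\mathcal N$ tends to zero. Since $\arg(1+\zeta)$ ranges over $(-\pi/2,\pi/2)$, at most two such steps give $\re c_1<0$.

\emph{Step 4: the oscillation.} Take a two-parameter family of corrections for which the critical root $\lambda_c$ is a local coordinate near $i\omega$. By the Hopf theorem \cite[Ch.~X]{DGVW}, for small $\re\lambda_c>0$ there is a linearly stable periodic orbit, which shrinks to $X_s$ as $\lambda_c\to i\omega$. Its frequency is a $C^1$ function of $\lambda_c$ up to the line $\re\lambda_c=0$, where it equals $\im\lambda_c$. The derivative of the frequency with respect to $\im\lambda_c$ is therefore close to one, so the orbit is delay-sensitive.
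\end{proof}

\subsection{Chaos and multistability}

\begin{proof}[Proof of Corollary~\ref{cor:chaos}]
Choose $f$ on $\T^3$ with a suspended Plykin attractor \cite[Sec.~17.2]{KH}. It has a trapping neighbourhood $\mathcal U$ and a narrow cone field around its one-dimensional strong unstable direction. Some time-$t_0$ map sends these cones strictly into themselves and expands their vectors by a factor greater than two. For small $\delta$, the same holds for $\tilde f$.

The derivative of the time-$t_0$ map of $(d,\tilde f)$ changes $\delta\vartheta$ by at most $C|\delta x|$, for some $C>0$. So the cones defined by $|\delta\vartheta|\le2C|\delta x|$, with $\delta x$ in the unstable cone, are strictly invariant. In rotating coordinates, the time-$t_0/\sigma_\rho$ map of \eqref{eq:real} converges in $C^1$ to this map. For small $\rho$ it therefore traps $\T^{m+1}\times\mathcal U$, preserves the cones and at least doubles $|\delta x|$ in them.

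The largest invariant set in $\T^{m+1}\times\mathcal U$ is thus attracting, and each of its orbits has a positive Lyapunov exponent. Under $k$ iterations, the length of a curve tangent to the cones grows at least like $2^k$, while its projection to $x$ stays locally almost straight. This gives at least a constant multiple of $2^k$ orbit segments separated at a fixed scale, so the entropy is positive.

For the second claim, choose $f$ with $k$ hyperbolic sinks. Their disjoint trapping neighbourhoods persist in the same way. In both cases, a set that is attracting within an attracting torus is attracting for the full system.
\end{proof}

\section{Discussion}\label{sec:disc}

We studied the mean-field model of Izhikevich neurons with the delay distribution as its only free quantity. Near an asynchronous state that some bounded distribution stabilizes, the sign of one quartic polynomial separates convergence for all delays from the approximate realization of all smooth flows. The positive zeros of $W$ are exactly the frequencies at which a homogeneous delay can produce imaginary roots. So the Hopf curves computed in \cite{CC23} also indicate coupling strengths at which a much larger repertoire is available to distributed delays.

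Eq.~\eqref{eq:readout} describes cross-frequency coupling between a fast population rhythm and several slower ones. The nested oscillations of \cite{CC23} obtain their slow frequency from adaptation. Ours obtain it from the delays, so they also occur without adaptation and with either type of synapse. The results are compatible with the simplifying effect of broad kernels reported in \cite{TSE}. Our densities have ripples at a harmonic of the population rhythm, and these ripples retain the phase information that a smooth broad kernel averages out.

The results have several limits. The added delays are long compared with the period, and we do not claim that they lie in the physiological range. The modulations are weak and slow, and their number $m$ depends on $f$ and $\delta$. Theorem~\ref{thm:threshold}(a) is local, and the borderline case $\min W=0$ is not treated. We prove nothing about finite networks, or about the chaos observed with a single homogeneous delay in \cite{PM}. A natural next question is how much of this repertoire survives under a given bound on the delays.

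\appendix

\section{Proof of the phase reduction}\label{app:phase}

Here we prove Proposition~\ref{prop:phase}.

\emph{Step 1: the distribution.} Put $\mathbf b=-A\beta$, $\mathcal K(\tau)=c^\top e^{A\tau}\mathbf b$ and $\varkappa=i/(\ell\,\hat r_\ell\overline{\hat Z_\ell})$. Choose $M_0>0$ with $|\varkappa\mathcal K(\tau)|\le M_0\kappa e^{-\kappa\tau}$ for $\tau\ge0$. Let
\[
u_0(\theta)=\int r_0(\theta-\omega\tau)\,h_0(d\tau),\qquad
\omega_1=M_0\langle Z(\hat r_0-u_0)\rangle,\qquad c_0=\ell M_0\hat Z_0,
\]
and $\omega_\varepsilon=\omega+\varepsilon\omega_1$. Define
\[
h^\varepsilon=(1-\mu^\varepsilon)h_0+\varepsilon^2\Big[M_0\kappa e^{-\kappa\varepsilon\tau}+\re\big(\varkappa e^{i\ell\omega_\varepsilon\tau}\big)\mathcal K(\varepsilon\tau)\Big]d\tau .
\]
The density is nonnegative, and its mass is
\[
\mu^\varepsilon=\varepsilon M_0-\varepsilon^2\re\big(\varkappa\,c^\top(i\ell\omega_\varepsilon+\varepsilon A)^{-1}\mathbf b\big).
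\]
So $h^\varepsilon$ is a probability measure for small $\varepsilon>0$. Introduce
\[
z(t)=\frac\varepsilon{\hat r_\ell}\int_0^\infty e^{(i\ell\omega_\varepsilon+\varepsilon A)\tau}\mathbf b\,r(t-\tau)\,d\tau,\qquad
q_0(t)=\varepsilon\kappa\int_0^\infty e^{-\varepsilon\kappa\tau}r(t-\tau)\,d\tau-\hat r_0 .
\]
Then \eqref{eq:sys} becomes
\begin{equation}\label{eq:chain}
\begin{split}
X'&=F(X)+B\big[(1-\mu^\varepsilon)\,h_0*r+\varepsilon M_0(\hat r_0+q_0)+\varepsilon\re(\varkappa\hat r_\ell c^\top z)\big],\\
z'&=i\ell\omega z+\varepsilon\big(i\ell\omega_1z+Az+\mathbf b\,r/\hat r_\ell\big),\\
q_0'&=\varepsilon\kappa(r-\hat r_0-q_0).
\end{split}
\end{equation}
Conversely, for $\varepsilon>0$, a solution of \eqref{eq:chain} that is bounded on $\R$ satisfies the two integral formulas, and hence solves \eqref{eq:sys}.

System \eqref{eq:chain} is smooth in $\varepsilon$ near zero. We replace $\varepsilon$ in it by $\varepsilon$ times a smooth, compactly supported function of $|z|^2+q_0^2$. This function equals one on a ball large enough that the change has no effect over $O$.

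The phase space is $\mathcal C\times\mathbb C^N\times\R$. Here $\mathcal C$ is the space of continuous histories on $[-D,0]$, with $D>0$ and $\operatorname{supp}h_0\subset[0,D]$. The time-$t$ maps $\mathcal S^t_\varepsilon$ are smooth in the initial data and in $\varepsilon$ \cite[Ch.~2]{HVL}. Near the periodic orbit, their derivatives are bounded for bounded $t$.

\emph{Step 2: the invariant manifold.} We use the following standard consequence of the graph transform \cite{HPS,NS}. Let
\[
(\xi,y)\mapsto\big(\xi+P_1(\xi,y),\,P_2(\xi,y)\big)
\]
be defined for $\xi$ in a Euclidean space and $y$ in the closed unit ball of a Banach space, with bounded derivatives up to order seven. Suppose that $P_2$, $DP_1$ and $DP_2$ are uniformly smaller than a suitable absolute constant. Then the points that have a backward orbit in the domain form the graph of a $C^6$ function $y=\psi(\xi)$ with bounded derivatives. This graph is invariant, and each iteration at least halves $\|y-\psi(\xi)\|$.

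The histories $\gamma_\theta=X_0(\theta+\omega\,\cdot)$ form a smooth embedded circle in $\mathcal C$. Choose a smooth map $\Theta$ from a neighbourhood of it to $\T$ with $\Theta(\gamma_\theta)=\theta$. For example, embed the circle in a Euclidean space by finitely many point evaluations, and use the nearest point projection there.

Let $T=2\pi k/\omega$ for an integer $k$, and let $\varrho,\varepsilon_0>0$. Put $\xi=(\theta,z,q_0,e)$, with $\theta$ lifted to $\R$ and $\varepsilon=\varepsilon_0\sin e$. Start from the history $\gamma_\theta+\varrho y$ and evolve for time $T$, reaching a history $X^+$ and values $z^+,q_0^+$. Define
\[
\theta^+=\Theta(X^+),\qquad y^+=(X^+-\gamma_{\theta^+})/\varrho,\qquad e^+=e,
\]
where $\theta^+$ is lifted near $\theta$.

For $\varepsilon_0=0$, this map has $P_1=O(\varrho)$ and $P_2=L_k(\theta)y+O(\varrho)$ in $C^1$. Here
\[
L_k(\theta)=\big(1-\partial_\theta\gamma_\theta\,D\Theta(\gamma_\theta)\big)\big(\mathcal F(\theta)-\Pi(\theta)\big)^k,
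\]
$\mathcal F(\theta)$ is the monodromy operator, and $\Pi(\theta)$ is its spectral projection onto $\partial_\theta\gamma_\theta$. Both operators are smooth in $\theta$. By linear stability, $L_k$ and $\partial_\theta L_k$ tend to zero uniformly as $k\to\infty$. So the graph transform applies if we choose first $k$ large, then $\varrho$ small, and then $\varepsilon_0$ small.

By uniqueness, $\psi$ is periodic in $\theta$ and vanishes at $e=0$. We obtain manifolds $\mathcal W_\varepsilon$ that are invariant under $\mathcal S^T_\varepsilon$. They are jointly $C^6$ in $(\theta,z,q_0,\varepsilon)$, and on them the history is $\gamma_\theta+O(\varepsilon)$.

For small $\varepsilon$, these manifolds are also invariant under the semiflow. Indeed, apply $\mathcal S^t_\varepsilon$, $0\le t\le T$, to a backward orbit of $\mathcal S^T_\varepsilon$ in $\mathcal W_\varepsilon$. The result is a backward orbit whose histories are within $O(\varepsilon)$ of the circle. It therefore lies in the domain of the map, and hence in $\mathcal W_\varepsilon$.

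\emph{Step 3: averaging.} On $\mathcal W_\varepsilon$, use the coordinates $\Xi=(\theta,\zeta,q_0)$ with $\zeta=ze^{-i\ell\theta}$. For $0\le t\le T$, the flow has the form
\[
\Xi(t)=\Xi+(\omega t,0,0)+\varepsilon\Psi(t,\Xi,\varepsilon),
\]
where $\Psi$ is continuous in $t$ and uniformly bounded in $C^5$ as a function of $(\Xi,\varepsilon)$. Define new coordinates by the sliding average
\[
\bar\Xi=\frac1T\int_0^T\big(\Xi(t)-(\omega t,0,0)\big)\,dt .
\]
Then $\bar\Xi=\Xi+O(\varepsilon)$ in $C^3$. Along solutions, with an error in $C^1$,
\[
\bar\Xi'=\frac{\Xi(T)-\Xi(0)}T=(\omega,0,0)+\frac\varepsilon T\Psi(T,\bar\Xi,0)+O(\varepsilon^2).
\]

It remains to compute $\Psi(T,\Xi,0)$. At $\varepsilon=0$, the derivative $\partial_\varepsilon X$ solves the variational equation with forcing $B\,u_1(\theta+\omega t)$, where
\[
u_1(\theta)=M_0\big(\hat r_0+q_0-u_0(\theta)\big)+\re\big(\varkappa\hat r_\ell\,c^\top\zeta\,e^{i\ell\theta}\big).
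\]
By variation of constants and the definition of $Z$, its history at time $jT$ is $jT\langle Zu_1\rangle\partial_\theta\gamma_\theta+O(1)$ as $j\to\infty$. By the invariance of $\mathcal W_\varepsilon$, the same history is $j\Psi_\theta(T,\Xi,0)\,\partial_\theta\gamma_\theta+O(1)$, where $\Psi_\theta$ is the $\theta$ component of $\Psi$. Our choices of $\varkappa$, $\omega_1$ and $c_0$ now give
\[
\frac1T\Psi_\theta(T,\Xi,0)=\langle Zu_1\rangle=\omega_1+\frac\nu\ell,\qquad
\nu=-\im(c^\top\zeta)+c_0q_0 .
\]
Integrating the last two equations of \eqref{eq:chain} gives
\[
z(T)=z+\varepsilon T\big(i\ell\omega_1z+Az+\mathbf be^{i\ell\theta}\big)+O(\varepsilon^2),\qquad
q_0(T)=q_0-\varepsilon T\kappa q_0+O(\varepsilon^2).
\]
So the other components of $\Psi(T,\Xi,0)/T$ are $A\zeta+\mathbf b-i\nu\zeta$ and $-\kappa q_0$. Substituting $\zeta=\beta+q-ip$ in the averaged coordinates yields \eqref{eq:reduced}.

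\emph{Step 4: attraction.} Let $\mathcal T\subset\mathcal W_\varepsilon$ be a normally attracting torus over $O$. Some iterate of $\mathcal S^T_\varepsilon$ halves the distance to $\mathcal T$ for nearby points of $\mathcal W_\varepsilon$. For an arbitrary orbit that starts near $\mathcal T$, the distance $\|y_j-\psi(\xi_j)\|$ is at most $2^{-j}$ times its initial value. Hence $\xi_j$ follows the map on $\mathcal W_\varepsilon$ up to errors that are small and decay geometrically. The orbit therefore stays near $\mathcal T$, where the cutoff is inactive, and converges to $\mathcal T$ exponentially. \qed

\end{document}
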